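# Optimal Weight Functions for Quasi-Proportional Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A winners-pay quasi-proportional auction splits an item according to weighted bids. We ask how much revenue an arbitrary continuous increasing weight function can raise at a Nash equilibrium, when bidders know each other's values. If the weight function may be tuned to the values $v_1\ge\dots\ge v_n$, the supremum is exactly $v_1-\min_{k\ge2}(v_1-v_k)/k$. This is at least $8/9$ of the supremum over all symmetric monotone winners-pay auctions that share out the whole item, and $8/9$ is tight. If one weight function must serve all values in $[1,H]$, then for fixed $n$ and $H\to\infty$, the largest fraction of $v_1$ it can guarantee at every equilibrium is $(\kappa_n+o(1))/\ln H$, where $\kappa_n=1/n+2(n-1)\ln(n-1)/n^2$.

## 1 Introduction

In a quasi-proportional auction with weight function $f$, a bid vector $\mathbf b$ gives bidder $i$ the allocation
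$$a_i(\mathbf b)=\frac{f(b_i)}{\sum_j f(b_j)}.$$
Under the winners-pay rule, bidder $i$'s utility and the auctioneer's revenue are
$$u_i(\mathbf b)=(v_i-b_i)\,a_i(\mathbf b),\qquad R(\mathbf b)=\sum_i b_i\,a_i(\mathbf b).$$
There are $n\ge2$ bidders, and they know each other's values $v_1\ge\dots\ge v_n>0$. A *weight function* is any continuous, strictly increasing $f$ on $[0,\infty)$ with $f(0)=0$. A zero bid earns nothing, so we take bids to be positive. Unless stated otherwise, "equilibrium" means pure-strategy Nash equilibrium.

Earlier revenue results for these auctions concern particular weight functions. Mirrokni et al. [10] analyze concave examples such as $x$ and $\sqrt x$. Wen et al. [15] optimize the exponent in $x^p$ numerically. Bax et al. [1] do the same for $e^{cx}-1$ and find that exponentials often beat powers. Garimidi et al. [5] study powers in procurement.

We determine the limit of all such improvements. When $f$ is tuned to the values, as in [1, 15], the supremum of equilibrium revenue is
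$$v_1-\Delta,\qquad\text{where}\quad \Delta=\min_{2\le k\le n}\frac{v_1-v_k}{k}. \tag{1}$$
Hyperbolic weight functions approach it at every equilibrium (Section 3).

An auctioneer who knows the values could post the price $v_1$. So what does the loss $\Delta$ pay for? Bax et al. recommend quasi-proportional auctions for four properties, which we list with a fifth that these auctions also have.

1. **Full allocation.** The allocations sum to one.
2. **Shared allocation.** Every positive bid gets a positive allocation.
3. **Smooth response.** Allocations are continuous in the bids, and $a_i$ is strictly increasing in $b_i$.
4. **Symmetry.** Permuting the bids permutes the allocations.
5. **Rivalry.** For $j\ne i$, $a_i$ is nonincreasing in $b_j$.

Call any allocation rule on positive bids with these properties a *monotone rule*. Our main question is how much of the loss comes from the properties and how much from the quasi-proportional form. We find the exact supremum of winners-pay revenue over monotone rules (Section 4). The supremum for weight functions is always at least $8/9$ of it, and the two agree when $v_2=\dots=v_n$. That is the scenario tested in [1], and there exponentials and powers fall well short (Section 6).

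We also treat an auctioneer who knows only $n$ and that the values lie in $[1,H]$ (Section 5). Logarithmic losses are familiar in this prior-free setting. Lu et al. [8] obtain them for truthful auctions. Nguyen and Vojnović [12] obtain them for auctions that always sell, using allocations based on bid ratios, and in [13] they study concave weights with all-pay payments. For winners-pay weight functions we find the exact leading constant for each fixed $n$. This gives a worst-case answer to a question of Mirrokni et al. about how the spread of values and the number of bidders interact.

## 2 Pure-Strategy Nash Equilibria

In this section, we describe best responses for an arbitrary weight function and give a condition under which an equilibrium exists. Write $s$, or $s_i$, for the total weight of a bidder's rivals. For $w>0$, define
$$U(w)=\max_{x\ge0}\,(w-x)f(x).$$
Call a maximizer *$w$-optimal*. Every $w$-optimal bid lies in $(0,w)$. Let $X(w)$ be the largest one, and let $\lambda(w)=f(X(w))$.

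As a maximum of affine functions, $U$ is convex, and $\lambda(w)$ is a subgradient at $w$. If $x$ is $w$-optimal and $x'$ is $w'$-optimal, adding the two optimality inequalities gives $(w'-w)(f(x')-f(x))\ge0$. So
$$w<w'\implies x\le x'. \tag{2}$$

The next theorem applies Dinkelbach's method for maximizing a ratio [3].

**Theorem 2.1.** *For a bidder with value $v$ facing rival weight $s>0$, let $w$ be the unique solution of*
$$v=w+\frac{U(w)}{s}. \tag{3}$$
*The best responses are exactly the $w$-optimal bids. A best response $b$ with allocation $a$ satisfies*
$$w-b=(1-a)(v-b). \tag{4}$$
*Also, every bid above $X(v)$ is strictly dominated by $X(v)$.*

**Proof.** The right side of (3) increases continuously from $0$ to $\infty$, so $w$ exists and is unique. Clearing the denominator shows that
$$\frac{(v-x)f(x)}{f(x)+s}\le v-w\iff (w-x)f(x)\le (v-w)s=U(w),$$
and the cases of equality correspond. So the best responses are the $w$-optimal bids, and they earn $a(v-b)=v-w$. This rearranges to (4).

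Finally, compared with $X(v)$, a higher bid has a smaller numerator $(v-x)f(x)$ and a larger denominator $f(x)+s$. Since $X(v)$ earns positive utility, the higher bid is worse for every $s$. ∎

Our constructions make $f$ steep at low bids, so that competition acts like a minimum bid. The bound in the next theorem is the one Wen et al. [15] use for powers.

**Theorem 2.2.** *Suppose $f(x)=(x/r)^N$ on $[0,r]$, where $r,N>0$. Then an equilibrium exists. If $k\ge2$ and $v_k\ge r(1+2/N)$, then bidders $1,\dots,k$ bid at least $r$ at every equilibrium.*

**Proof.** At a bid $x<\min(r,v)$ with allocation $a$, the derivative of log utility is
$$\frac{(1-a)N}{x}-\frac1{v-x}.$$
This is positive if $a\le 1/2$ and $x<v/(1+2/N)$. The lowest bidder among $1,\dots,k$ has $a\le1/2$, so that bidder cannot bid below $r$ at an equilibrium.

For existence, let $b_0=\min\{r,\,v_n/(1+2/N)\}$. If all rivals bid at least $b_0$, the same derivative shows that no bid below $b_0$ is a best response. So the largest best responses map $\prod_i[b_0,v_i]$ into itself. By (2) and (3), this map is nondecreasing. A nondecreasing map of a complete lattice into itself has a fixed point [14]. ∎

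## 3 Revenue for Known Values

In this section, we prove (1). We start with the upper bound. Its proof uses the standard step of summing adjacent incentive constraints, as in [11].

**Theorem 3.1.** *For every weight function, if each rival $j$ bids at most $X(v_j)$, then bidder 1 earns at least $\Delta$ by bidding $X(v_2)$. Hence every pure, mixed, or correlated equilibrium has expected revenue at most $v_1-\Delta$.*

**Proof.** For $2\le k\le n$, let $x_k=X(v_k)$ and $f_k=f(x_k)$. Set $x_{n+1}=f_{n+1}=0$ and $d_k=f_k-f_{k+1}$. By (2), $d_k\ge0$. Since $x_k$ is $v_k$-optimal, $(v_k-x_k)f_k\ge(v_k-x_{k+1})f_{k+1}$. Equivalently,
$$x_kf_k-x_{k+1}f_{k+1}\le v_kd_k.$$
Sum over $k$ and subtract from $v_1f_2=v_1\sum_k d_k$:
$$(v_1-x_2)f_2\ \ge\ \sum_{k=2}^n(v_1-v_k)d_k\ \ge\ \Delta\sum_{k=2}^n k\,d_k\ =\ \Delta\Big(f_2+\sum_{k=2}^nf_k\Big).$$
Since $s_1\le\sum_{k\ge2}f_k$, the bid $x_2$ earns at least $\Delta$.

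At any of the stated equilibria, Theorem 2.1 shows that bids above $X(v_j)$ have probability zero. So bidder 1's expected utility is at least $\Delta$, and the other utilities are nonnegative. Revenue plus total utility is at most $v_1$. ∎

Now we match the bound. For $0<r<t<T$ and $N\ge r/(T-r)$, define the *hyperbolic weight function*
$$f(x)=\begin{cases}(x/r)^N, & 0\le x\le r,\\[4pt] \dfrac{T-r}{T-x}, & r\le x\le t,\\[8pt] \dfrac{T-r}{T-t}\,e^{(x-t)/(T-t)}, & x\ge t.\end{cases}$$
The middle piece satisfies $ff''=2(f')^2$. This is the boundary of the condition $ff''<2(f')^2$ that [1, 15] use to get single-peaked utilities.

**Theorem 3.2.** *Suppose that for some $k\ge2$,*
$$v_k\ge r\Big(1+\frac2N\Big)\qquad\text{and}\qquad T<v_1-\frac{v_1-r}{k}.$$
*Then the hyperbolic weight function has an equilibrium, and every equilibrium has $R\ge T-n(T-t)$.*

**Proof.** The function $(T-x)f(x)$ increases on $[0,r]$, equals $T-r$ on $[r,t]$, and decreases after $t$. So $U(T)=T-r$, and $t$ is $T$-optimal.

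By Theorem 2.2, an equilibrium exists, and $s_1\ge k-1$ at each one. The condition on $T$ rearranges to $T+(T-r)/(k-1)<v_1$, so $T+U(T)/s_1<v_1$. Hence bidder 1's solution of (3) exceeds $T$, and (2) gives $b_1\ge t$. Therefore
$$T-R=\frac{\sum_i(T-b_i)f(b_i)}{\sum_i f(b_i)}\le\frac{n(T-r)}{f(t)}=n(T-t).\qquad∎$$

**Corollary 3.3.** *For given values, the supremum of equilibrium revenue over weight functions is $v_1-\Delta$. For each $\epsilon>0$, some weight function has an equilibrium and earns at least $v_1-\Delta-\epsilon$ at all of its equilibria.*

**Proof.** Take the minimizing $k$ in (1). Choose $r$ just below $v_k$, then $T$ just below $v_1-(v_1-r)/k$, then $t$ just below $T$, and then $N$ large. Apply Theorems 3.1 and 3.2. ∎

In the limit, bidder 1 chooses between a $1/k$ share at unit price $v_k$ and the whole item at the price that makes the two equally attractive. The same choice appears in two-price lotteries [6] and in the buy-it-now or take-a-chance mechanism [2]. Theorem 3.1 says that no weight function does better, however many bid levels it uses.

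## 4 Other Allocation Rules

In this section, we keep the winners-pay rule and allow any monotone rule. Define $\Lambda$ by
$$\frac1\Lambda=\frac{2}{v_1-v_2}+\sum_{k=3}^n\frac1{v_1-v_k},$$
with $\Lambda=0$ if $v_1=v_2$.

**Theorem 4.1.** *For given values, the supremum of revenue over all monotone rules and all of their equilibria is $v_1-\Lambda$.*

**Proof.** Every bidder can earn positive utility, so $b_j<v_j$ at an equilibrium. If $v_1=v_2$, the theorem now follows from Corollary 3.3. So assume $v_1>v_2$.

*Upper bound.* For $k\ge 2$, let $q_k=a_1(v_k,v_2,\dots,v_n)$. By rivalry, bidder 1 gets at least $q_k$ by deviating from an equilibrium to the bid $v_k$. So $q_k\le u_1/(v_1-v_k)$.

At the bid vector $(v_2,v_2,v_3,\dots,v_n)$, bidders 1 and 2 each get $q_2$. Fix $k\ge3$ and lower the first bid to $v_k$. This cannot reduce bidder $k$'s allocation, and by symmetry that allocation becomes $q_k$. So it was at most $q_k$. Full allocation gives
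$$1\le 2q_2+\sum_{k\ge3}q_k\le u_1/\Lambda.$$
Hence $R\le v_1-u_1\le v_1-\Lambda$.

*A rule on a grid.* For now, restrict bids to $\{0,\delta,2\delta,\dots\}$. For $k\ge2$, let $r_k$ be the largest grid point strictly below $v_k$. Define $\Lambda'$ like $\Lambda$, with $r_k$ in place of $v_k$ for $k\ge2$. Let $t$ be the largest grid point strictly below $v_1-\Lambda'$. As $\delta\to0$, we have $t\to v_1-\Lambda>v_2$. Take $\delta$ small enough that $t>v_2$ and $r_n>0$.

Give each bid $x$ a quota: $h(x)=\Lambda'/(v_1-x)$ for $x<t$, and $h(x)=1$ for $x\ge t$. Then $h$ is nondecreasing and
$$h(r_2)+\sum_{k\ge2}h(r_k)=1. \tag{5}$$
Rule $P$ serves bidders in decreasing order of bids, breaking ties by a uniformly random priority order. Each bidder receives their quota or whatever remains, whichever is less. Any final remainder goes to the bidder served first. So for a fixed priority order, bidder $i$ receives
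$$\max\Big\{h(b_i),\,1-\sum_{j\ne i}h(b_j)\Big\}\ \text{ if first},\qquad \min\Big\{h(b_i),\,\Big(1-\sum_{j\text{ before }i}h(b_j)\Big)^{+}\Big\}\ \text{ otherwise}.$$
Raising a rival's bid cannot increase this amount. So $P$ has full allocation, symmetry, and rivalry, and therefore $P_i$ is nondecreasing in $b_i$.

Let $Q$ allocate in proportion to $K^{b_i/\delta}$, where $K>2\max_{k\ge2}v_k/(v_k-r_k)$. Let $A=(1-\epsilon)P+\epsilon Q$. Then $A$ has the same three properties, and $A_i$ is positive and strictly increasing in $b_i$.

*An equilibrium on the grid.* We claim that $\mathbf b^*=(t,r_2,\dots,r_n)$ is an equilibrium of $A$ for small $\epsilon>0$.

Bidder $k\ge2$ gets no positive utility from grid bids above $r_k$, and gets nothing from $P$ at any bid up to $r_k$. Under $Q$, bidder 1 outweighs bidder $k$, so bidding $r_k$ gets at least $K/2$ times the allocation of any lower grid bid. By the choice of $K$, the bid $r_k$ is best.

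Under $P$, bidder 1 earns $v_1-t$ by bidding $t$ and less by bidding higher. A bid $x<t$ receives at most $h(x)$. Indeed, if it is served first then $x\ge r_2$, and (5) gives $1-\sum_{k\ge2}h(r_k)=h(r_2)\le h(x)$. So $x$ earns at most $\Lambda'<v_1-t$. There are finitely many grid bids below $v_1$, so $t$ remains best under $A$ for small $\epsilon$. This proves the claim, and $R(\mathbf b^*)\ge(1-\epsilon)t$.

*Extension to all bids.* Let $\eta=\min_i A_i(0,\mathbf b^*_{-i})>0$. Write each bid as $x=y+\theta\delta$, with $y$ on the grid and $0\le\theta<1$. Independently for each bidder, round $x$ up to $y+\delta$ with probability
$$\pi=\frac{\eta\theta}{\eta\theta+1-\theta},$$
and otherwise down to $y$. Allocate the expectation of $A$ at the rounded bids. Since $\pi$ increases continuously and strictly from $0$ to $1$ with $\theta$, this is a monotone rule.

Fix the rivals at $\mathbf b^*$, and let $a\le a'$ be a bidder's allocations at $y$ and $y+\delta$. The bid $x$ gets the same allocation as the $(1-\pi,\pi)$ mixture of these two grid bids. Its payment exceeds the mixture's by
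$$\delta\big[\theta(1-\pi)a-(1-\theta)\pi a'\big]=\delta\,\theta(1-\pi)(a-\eta a')\ge0,$$
since $a\ge\eta$ and $a'\le1$. So no bid off the grid is a profitable deviation, and $\mathbf b^*$ is still an equilibrium. Let $\epsilon\to0$ and then $\delta\to0$. ∎

Comparing the two suprema gives the cost of the quasi-proportional form.

**Corollary 4.2.** *For all $n$ and all values,*
$$v_1-\Delta\ \ge\ \tfrac89\,(v_1-\Lambda),$$
*and $8/9$ cannot be increased. If $v_2=\dots=v_n$, then $\Delta=\Lambda=(v_1-v_2)/n$.*

**Proof.** The last statement follows from the definitions. For the first, we may assume $\Delta>0$. Let $g_n=1+\sum_{k=3}^n1/k$. Since $v_1-v_k\ge k\Delta$, we have $\Lambda\ge\Delta/g_n$ and $\Delta\le v_1/n$. So
$$\frac{v_1-\Delta}{v_1-\Lambda}\ \ge\ \frac{v_1-\Delta}{v_1-\Delta/g_n}\ \ge\ \frac{n-1}{n-1/g_n}.$$
The right side is at least $8/9$ exactly when $(9-n)g_n\le8$. This is clear for $n\ge9$. For $n=2,3,4$, the product is $7$, $8$, and $95/12$. For $n=5$ it is $107/15$, and for $n=6,7,8$ it is below $6$.

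For tightness, let three values tend to $(3,1,0)$. Then $\Delta\to1$ and $\Lambda\to3/4$, so the ratio tends to $8/9$. ∎

## 5 Revenue for Unknown Values

In this section, one weight function must serve many value vectors. Say that $f$ *guarantees* $\rho$ on $[1,H]$ if $R\ge\rho v_1$ at every equilibrium, for every vector of $n$ values in $[1,H]$.

If a bidder has $e^\ell$ times the weight of each rival, then their allocation $a$ satisfies
$$a(1-a)=\mu(\ell),\qquad\text{where}\quad\mu(\ell)=\frac{(n-1)e^\ell}{(e^\ell+n-1)^2}.$$
The function $\mu$ is symmetric about its single peak at $\ln(n-1)$, and $|\mu'|\le\mu$. Define
$$m(\ell)=\begin{cases}\mu(0), & \ell\le2\ln(n-1),\\ \mu(\ell), & \ell\ge2\ln(n-1).\end{cases}$$
Then $m$ is positive, continuous, and nonincreasing, and $m(\ell)=\min\{\mu(0),\mu(\ell)\}$ for $\ell\ge0$. Its integral is our constant:
$$\int_0^\infty m(\ell)\,d\ell=\frac{2(n-1)\ln(n-1)}{n^2}+\frac1n=\kappa_n.$$

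The two terms in the minimum correspond to two dangers. Rivals may have almost the same weight as bidder 1 while paying far less, or they may have so little weight that bidder 1 need not compete. Our weight function guards against both. It adapts the familiar device, used in [8, 12], of spreading increases in allocation over logarithmic bid scales.

**Theorem 5.1.** *For every $H\ge1$ and $0<\beta<\kappa_n/\ln(2H)$, some weight function has an equilibrium for all values and guarantees $\beta/(1+n\beta)$ on $[1,H]$.*

**Proof.** Let $f(x)=(2x)^2$ on $[0,1/2]$. On $[1/2,H]$, define $f$ by
$$\int_0^{\ln f(x)}m(\ell)\,d\ell=\beta\ln(2x).$$
This is possible because the right side stays below $\kappa_n$. Extend $f$ to a weight function beyond $H$. By Theorem 2.2, an equilibrium exists, and for values in $[1,H]$ all equilibrium bids lie in $[1/2,H)$.

Fix an equilibrium and let $\ell=\ln f(b_1)\ge0$. The right derivative of $\ln f$ at $b_1$ is $\beta/(b_1m(\ell))$. Bidder 1 does not gain from a slightly higher bid, so
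$$b_1\,m(\ell)\ge\beta(1-a_1)(v_1-b_1). \tag{6}$$
Also $R\ge b_1/n$, because the highest bid receives at least $1/n$.

If $a_1<1/n$, then $m(\ell)\le\mu(0)\le(1-a_1)/n$. So (6) gives $R\ge b_1/n\ge\beta(v_1-b_1)$.

If $a_1\ge1/n$, then $s_1\ge n-1$ places $a_1$ between $1/n$ and $e^\ell/(e^\ell+n-1)$. By concavity, $a_1(1-a_1)\ge m(\ell)$. So (6) gives $R\ge a_1b_1\ge\beta(v_1-b_1)$.

In both cases, $v_1\le R/\beta+b_1\le R/\beta+nR$. ∎

No weight function has a better leading constant. To show this, we use Theorem 2.1 in reverse: we choose bids, and then find values that make them an equilibrium. Fu and Wu [4] also work backward from the equilibrium, to design all-pay contests with bidder-specific weights.

**Theorem 5.2.** *For fixed $n$ and $H\to\infty$, the supremum of the guarantees on $[1,H]$ over all weight functions is*
$$\frac{\kappa_n+o(1)}{\ln H}.$$

**Proof.** Theorem 5.1 gives the lower bound. For the upper bound, fix $0<\epsilon<1/2$, let $H$ be large, and suppose $f$ guarantees $\rho$. We may assume $(\ln H)^{-2}\le\rho\le1$. Implied constants below depend only on $n$ and $\epsilon$.

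*A family of equilibria.* Take $1\le z\le w$. Let bidder 1 bid $X(w)$ and let every other bidder bid $X(z)$. Then $s_1=(n-1)\lambda(z)$, and $s_j\ge s_1$ for $j\ge2$. By Theorem 2.1, these bids are an equilibrium for the values
$$v_1=w+\frac{U(w)}{s_1},\qquad v_j=z+\frac{U(z)}{s_j}\quad(j\ge2).$$
These satisfy $1\le v_j\le v_1\le V(w)$, where
$$V(w)=w+\frac{U(w)}{(n-1)\lambda(1)}.$$
The function $V$ is continuous, increasing, and unbounded, with $V(1)\le2$. Let $W$ solve $V(W)=H$. The guarantee applies whenever $1\le z\le w\le W$.

First take $z=1$ and $w=W$. Then $v_1=H$ and all bids are below $W$, so $W\ge\rho H$. Convexity gives $\lambda(W/2)\,W/2\le U(W)\le(n-1)\lambda(1)H$. Hence
$$W\ge\rho H\qquad\text{and}\qquad \frac{\lambda(W/2)}{\lambda(1)}\le\frac{2n}{\rho}. \tag{7}$$

Next take $1\le z\le\epsilon\rho w$ and $w\le W$. The rivals together pay at most $z\le\epsilon\rho v_1$, so $a_1X(w)\ge(1-\epsilon)\rho v_1$. By (4), $w-X(w)\le(1-a_1)v_1$. Combining these,
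$$\mu\Big(\ln\frac{\lambda(w)}{\lambda(z)}\Big)\,\frac{X(w)}{w-X(w)}\ \ge\ (1-\epsilon)\rho. \tag{8}$$

*A differential inequality.* Write $w=e^\tau$, and for $\tau\ge0$ define
$$\ell(\tau)=\ln\frac{\lambda(w)}{\lambda(1)},\qquad \psi(\tau)=\ln\frac{U(w)}{w\,\lambda(1)}.$$
Then $\ell$ is nonnegative and nondecreasing, and $\psi\le\ell$. Since $U$ is convex with $U'=\lambda$ almost everywhere, $\psi$ is locally Lipschitz, and almost everywhere
$$\psi'(\tau)=\frac{w\lambda(w)}{U(w)}-1=\frac{X(w)}{w-X(w)}>0.$$

Let $D=\ln(1/(\epsilon\rho))$ and $E=\ln(W/2)$. Then $D=O(\ln\ln H)$, and (7) gives $E\ge\ln H-O(\ln\ln H)$. Call $\tau\in[D,E]$ *good* if $\ell(\tau)-\ell(\tau-D)\le\epsilon$.

At a good $\tau$, apply (8) twice. With $z=1$, the first factor is $\mu(\ell(\tau))$. With $z=e^{\tau-D}$, it is at most $e^\epsilon\mu(0)$. Since $m$ is nonincreasing, almost every good $\tau$ satisfies
$$m(\psi(\tau))\,\psi'(\tau)\ \ge\ m(\ell(\tau))\,\psi'(\tau)\ \ge\ e^{-\epsilon}(1-\epsilon)\rho. \tag{9}$$

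*Most points are good.* By (7),
$$\int_D^E\big(\ell(\tau)-\ell(\tau-D)\big)\,d\tau=\int_{E-D}^E\ell-\int_0^D\ell\ \le\ D\ln\frac{2n}{\rho}.$$
The integrand is nonnegative, and it exceeds $\epsilon$ at points that are not good. So the good points have measure at least $\ln H-O((\ln\ln H)^2)$.

Finally, $U(w)\ge(w-X(1))\lambda(1)\ge(w-1)\lambda(1)$, so $\psi(D)\ge\ln(1-\epsilon)$. Integrating (9) gives
$$e^{-\epsilon}(1-\epsilon)\,\rho\,\big(\ln H-O((\ln\ln H)^2)\big)\ \le\ \int_D^E m(\psi)\,\psi'\,d\tau\ \le\ \kappa_n+\mu(0)\ln\frac1{1-\epsilon}.$$
Let $H\to\infty$ and then $\epsilon\to0$. ∎

For $n=2,\dots,7$, the constant $\kappa_n$ is about $0.500$, $0.641$, $0.662$, $0.644$, $0.614$, and $0.582$. For $n\ge8$, it is less than $(1+2\ln n)/n<0.65$. So the leading constant is largest with four bidders. With ten bidders it is about $0.495$, slightly worse than with two.

## 6 Test Scenarios

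This section returns to known values and to the scenarios tested in [1], where $v_1>v_2=\dots=v_n$. Both $x^p$ and $e^{cx}-1$ are *log-concave*, meaning that $\ln f$ is concave on $(0,\infty)$. We bound the revenue of that whole class. For $0<q\le1-1/n$, let
$$L(q)=\ln\frac{(n-1)(1-q)}{q},\qquad \gamma_n=\max_q\ \frac{(1-q)\,qL(q)}{1+qL(q)}.$$

**Theorem 6.1.** *With a log-concave weight function, every equilibrium has*
$$R\le v_2+\gamma_n(v_1-v_2).$$
*If $v_1>v_2=\dots=v_n$, this bound is approached by log-concave weight functions that are exponential above a point just below $v_2$.*

**Proof.** Rivals bid below $v_2$, so we may assume $b_1>v_2$. Let $q=1-a_1$ and $c=1/(q(v_1-b_1))$. Since $b_1$ is a best response, the left derivative of $\ln f$ at $b_1$ is at least $c$. By concavity, each rival has weight at most $f(b_1)e^{-c(b_1-v_2)}$. So
$$\frac q{1-q}\le(n-1)e^{-c(b_1-v_2)}.$$
This says $0<b_1-v_2\le qL(q)(v_1-b_1)$. Hence $L(q)>0$, and
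$$R-v_2\le(1-q)(b_1-v_2)\le\frac{(1-q)\,qL(q)}{1+qL(q)}\,(v_1-v_2).$$

For tightness, take the maximizing $q$, write $L=L(q)$, and let $c=(L+1/q)/(v_1-v_2)$. For $r<v_2$, let $f(x)=(x/r)^N$ on $[0,r]$ and $f(x)=e^{c(x-r)}$ above $r$. For large $N$, this function is log-concave, and by Theorem 2.2 it has an equilibrium with all bids at least $r$.

As $r\to v_2$, the rivals' bids tend to $v_2$ and $s_1\to n-1$. On $(r,v_1)$, bidder 1's log utility has the strictly decreasing derivative $c(1-a_1)-1/(v_1-x)$. In the limit, this vanishes at $x=v_2+L/c$, where $a_1=1-q$. So $R\to v_2+(1-q)L/c$, which equals the bound. ∎

Numerically, $\gamma_2\approx0.176$ and $\gamma_{10}\approx0.339$. For unrestricted weight functions, Corollary 3.3 replaces $\gamma_n$ by $1-1/n$. The table shows the resulting suprema for $v_1=\alpha$ and $v_2=\dots=v_n=1$.

| $n$ | $\alpha$ | Log-concave weight functions | All weight functions, and all monotone rules |
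|---|---|---|---|
| 2 | 10 | 2.59 | 5.5 |
| 2 | 100 | 18.4 | 50.5 |
| 10 | 10 | 4.05 | 9.1 |
| 10 | 100 | 34.5 | 90.1 |

In each row, a hyperbolic weight function earns more than twice as much as any exponential or power weight function.

## 7 Discussion

For known values, the quasi-proportional form costs at most one ninth of the revenue available to monotone rules, and nothing when the rivals have equal values. In the scenarios tabulated above, the restriction to log-concave weights costs much more. Theorem 3.2 uses only lower bounds on $v_1$ and on one other value $v_k$, so the hyperbolic weight function does not require exact knowledge of the values.

Several questions remain. The near-optimal auctions for known values give the losers very small allocations, so it would be useful to know the best revenue when each bidder must receive a specified share. Theorem 4.1 reaches its bound at one equilibrium, and we have not shown that a monotone rule can reach it at all equilibria. Theorem 3.1 bounds the power series proposed in [1], but it does not identify the best series with nonnegative coefficients. Finally, Theorem 5.2 fixes $n$ before $H$ grows, and the best guarantee when they grow together is open.

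## References

[1] E. Bax, J. Li, and Z. Wen. Exponential weight functions for quasi-proportional auctions. arXiv:1509.01314, 2015.

[2] L. E. Celis, G. Lewis, M. Mobius, and H. Nazerzadeh. Buy-it-now or take-a-chance: Price discrimination through randomized auctions. *Management Science*, 60(12), 2014.

[3] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7), 1967.

[4] Q. Fu and Z. Wu. On the optimal design of biased contests. *Theoretical Economics*, 15:1435–1470, 2020.

[5] P. Garimidi, M. Neuder, and T. Roughgarden. Beyond winner-take-all procurement auctions. arXiv:2603.27779, 2026.

[6] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.

[8] P. Lu, S.-H. Teng, and C. Yu. Truthful auctions with optimal profit. *WINE*, 2006.

[10] V. Mirrokni, S. Muthukrishnan, and U. Nadav. Quasi-proportional mechanisms: Prior-free revenue maximization. *LATIN*, 2010.

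[11] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[12] T. Nguyen and M. Vojnović. Prior-free auctions without reserve prices. Technical Report MSR-TR-2010-91, Microsoft Research, 2010.

[13] T. Nguyen and M. Vojnović. Near optimal non-truthful auctions. Technical Report MSR-TR-2011-48, Microsoft Research, 2011.

[14] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5:285–309, 1955.

[15] Z. Wen, E. Bax, and J. Li. Revenue-maximizing mechanism design for quasi-proportional auctions. arXiv:1504.08333, 2015.
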